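# Sum-Product Networks: Proper Learning in Quasi-Polynomial Time, to ε Bits per Variable on Every Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

The appeal of a sum-product network (SPN) is that one model answers all marginal queries. We ask whether such a model can provably be learned when its structure is unknown. Suppose that examples over $n$ Boolean variables are drawn from a complete and consistent SPN with at most $s\ge n$ edges. We give an algorithm that runs in time $\exp(\mathrm{poly}(\log s,1/\varepsilon))$ and outputs a complete and decomposable SPN whose size obeys the same bound. With high probability, its KL error is at most $\varepsilon|R|$ on every set $R$ of variables simultaneously. The target may have any depth and any weights, and may decompose the variables differently on different examples. We also prove three limits. An architecture chosen before seeing the data needs exponential size. Statistical query algorithms need quasi-polynomial resources. On arbitrary data, finding an SPN within a small constant per variable of the best linear-size one is NP-hard.

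## 1 INTRODUCTION

A probabilistic model is usually learned once and then queried many times, on sets of variables that are not known in advance. Poon and Domingos [18] introduced sum-product networks so that each such query takes one pass through the model. To learn an SPN, they proposed fixing a dense architecture and fitting its weights. Many algorithms that also choose the architecture have followed, but they come without guarantees of accuracy. This leaves a basic question: if the data come from a small SPN, can we efficiently find an SPN that has approximately the same marginals?

Two obstacles stand in the way. First, linear-size SPNs can hide a noisy parity, so learning to small total error is believed to be intractable [10, 15]. We therefore measure error in bits per variable, as is common in experiments. Second, an SPN need not have a single decomposition to discover. The children of a sum node can split the same variables in unrelated ways, and the data do not say which child produced an example.

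Small error per variable on the joint distribution is not enough for inference. Suppose the variables form groups of $g$ equal bits, and the groups come in pairs that are also equal. A model that misses the pairing loses only $1/(2g)$ bits per variable on the joint. On a query containing one variable from each group, it loses half a bit per variable. We thus require
$$\mathrm{KL}(P_R\|Q_R)\le\varepsilon|R|\quad\text{for all }2^n\text{ sets of variables }R, \tag{1}$$
where $P$ is the data distribution, $Q$ is the learned one, and subscripts denote marginals. We also require the learner to be *proper*: $Q$ must be an SPN, so that its marginals can actually be computed.

We show that both requirements can be met in quasi-polynomial time, for every $P$ given by a polynomial-size complete and consistent SPN over Boolean variables. The learned SPN has quasi-polynomial size.

The algorithm inspects sets of polylogarithmically many variables. In each one it finds groups that should not be separated, and it then looks for a balanced cut of all the variables that respects these groups. Whenever this search fails on most examples, the groups responsible for the failure carry information about a hidden choice made by the target SPN. That choice has at most $\log s$ bits, so clustering the examples by these groups soon makes the search succeed.

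## 2 SPLITTING A SUM-PRODUCT NETWORK

Let $X=(X_1,\dots,X_n)$ be Boolean, with $n\ge2$. Logarithms are in base 2, $H$ is entropy, and $I$ is mutual information. A *cut* of a set $U$ is a subset $A\subseteq U$. It is *$c$-balanced* if $A$ and $U\setminus A$ both have at least $c|U|$ elements. We abbreviate
$$I_A(V)=I(X_{V\cap A};X_{V\setminus A}),$$
and write $I_A(V\mid\cdot)$ for the conditional version.

**Definition 1** *An SPN is a rooted acyclic graph of products and non-negatively weighted sums, whose leaves are indicators of the events $X_i=0$ and $X_i=1$. The scope of a node is the set of variables below it. The SPN is* complete *if the children of each sum have equal scopes, and* decomposable *if the children of each product have disjoint scopes.*

Normalizing the value of the root gives a distribution. In a complete and decomposable SPN, setting both indicators of a variable to 1 sums that variable out [18]. The weaker condition of *consistency* only forbids opposite indicators of a variable below different children of a product. A complete and consistent SPN of size $s$ can be made complete and decomposable at size $O(s^2)$, with the same distribution [24, Theorem 4].

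The learner uses just one property of SPNs.

**Definition 2** *A distribution $P$ is* $s$-splittable *if for every $U$ with $|U|\ge2$ the marginal $P_U$ is a mixture $\sum_t w_tf_t$ of at most $s$ distributions, each $f_t$ being a product across a $\frac13$-balanced cut $A_t$ of $U$.*

The next lemma is a standard decomposition of monotone circuits [23, 13].

**Lemma 1** *Let $Q$ be the distribution of a complete and decomposable SPN with at most $s$ edges.*

*(a) $Q$ is $s$-splittable.*

*(b) For $1<K\le n$, $Q$ is a mixture of at most $s^{3K}$ distributions, each a product over a partition into at most $3K$ parts of size at most $n/K$. The partitions come from a list of at most $s^{3K}$ that does not depend on the weights.*

*Proof.* Make all products binary; there are then at most $s$ of them. Set the indicators outside $U$ to 1 and intersect all scopes with $U$. Call a node *big* if its scope has more than $2|U|/3$ elements. The root is big and the leaves are not. The *frontier* consists of the big products with no big child.

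Every big node computes $\sum_v v\cdot g_v$, where $v$ ranges over the frontier nodes below it, and $g_v\ge0$ depends only on the node's variables outside the scope of $v$. This follows by induction, since the children of a big sum have the same scope and a product has at most one big child. The child of $v$ with the larger scope has between $|U|/3$ and $2|U|/3$ variables. At the root, the term $v\cdot g_v$ is a product across that scope. Normalizing the terms proves (a).

The same graph computes the term for $v$ if we multiply the other frontier nodes by 0, and the two factors of this term are its marginals. Such multipliers do not affect the argument above. We can therefore repeat it on each factor until all parts have size at most $n/K$. Each part has size more than $n/(3K)$, so fewer than $3K$ splits are made. Each split has at most $s$ choices, determined by the graph. □

**Theorem 1** *Let $s\ge n$ and $0<\varepsilon\le1$. Suppose that $P\le sP^*$ pointwise for some $s$-splittable distribution $P^*$ on $\{0,1\}^n$. There is an algorithm that, given $s$, $\varepsilon$ and independent examples from $P$, runs in time $\exp(O(\varepsilon^{-7}\log^{21}s))$ and outputs a complete and decomposable SPN. With probability at least $0.99$, its distribution $Q$ satisfies (1).*

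Taking $P=P^*$ covers all complete and consistent SPNs, with $s$ replaced by $O(s^2)$. The theorem also covers an SPN conditioned on any event of probability at least $1/s$, however complicated. By the chain rule, (1) bounds the expected KL error of a query on $R$ given evidence on a disjoint set $E$ by $\varepsilon(|R|+|E|)$. We prove the theorem in Sections 4 and 5.

## 3 THEOREM 1 AND OTHER LEARNING RESULTS

Our algorithm alternates between clustering examples and splitting variables. This outline is due to Gens and Domingos [8], and our contribution is a way to carry out the two steps with a guarantee. Other approaches use random architectures [17] or Bayesian inference over scopes [22]. Sample complexity bounds are known for SPNs with a given structure [1, 12], but they do not provide an efficient algorithm for general SPNs.

Efficient structure learning is possible for fully observed trees [6] and thin junction trees [16, 5]. With hidden variables, it is possible for mixtures of a constant number of product distributions [7] and for latent trees with nonsingular transitions [15]. These results give small total error, for much narrower classes.

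The closest result in its error measure is that of Sharan et al. [20]. They show that windows of length $(\log s)/\varepsilon$ predict a hidden Markov model with $s$ states to $\varepsilon$ bits per symbol. The order of the variables is given there, and the guarantee concerns the joint distribution. In Theorem 1 there may be no common order, and the guarantee holds for each marginal at its own scale.

We borrow several tools. Conditioning on random variables to remove dependence comes from [14, 19]. Metric relaxations of balanced cuts come from [11], and we round them as in [4]. We also use online gradient descent [25]. Theorem 3 follows the Fourier method of [3], and related lower bounds appear in [20]. Theorem 4 has a precedent in the hardness of maximum likelihood for bounded treewidth [21].

## 4 CUTS OF A SMALL SET OF VARIABLES

A *block* is a set of at most $k$ variables. A sequence of cuts divides a block $B$ into *atoms*, the classes of variables that no cut in the sequence separates. For a partition $\pi$ into atoms, let
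$$\mathrm{cut}(\pi,A)=\sum_{C\in\pi}\frac{|C\cap A|\,|C\setminus A|}{|C|}.$$

We first show that cuts with little mutual information can be recombined freely. The loss is only linear in their number.

**Lemma 2** *Let $X_B$ have any distribution on a block $B$. Let $\pi$ be generated by at most $m$ cuts $A'$, each with $I_{A'}(B)\le a$, where $a>0$ and $m\ge1$. Then for every $A$,*
$$I_A(B)\le 2\,\mathrm{cut}(\pi,A)+2m\sqrt{ka}.$$

*Proof.* We may assume $a<k$. For $S\subseteq B$ define
$$\mathrm{TC}(\pi\mid S)=\sum_{C\in\pi}H(X_C\mid X_S)-H(X_B\mid X_S),\qquad \Gamma(\pi)=\min_S\big(|S|+\mathrm{TC}(\pi\mid S)\big).$$
The trivial partition has $\Gamma=0$. We claim that refining any $\pi$ by one of the cuts $A'$ raises $\Gamma$ by at most $2\sqrt{ka}$.

For all $S,C\subseteq B$, the chain rule gives
$$I_{A'}(B\mid X_S)\ge I_{A'}(C\mid X_S)+I_{A'}(B\mid X_{S\cup C}). \tag{2}$$
In particular, $I_{A'}(B\mid X_S)\le a$ for every $S$.

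Let $S$ attain $\Gamma(\pi)$. Give each atom $C$ an independent uniform time $u_C\in[0,1]$, and let $S_u$ be $S$ together with the atoms of time less than $u$. Applying (2) in order of time gives $\sum_C I_{A'}(C\mid X_{S_{u_C}})\le a$. Now $I_{A'}(C\mid X_{S_u})$ is zero if $u_C<u$, and otherwise depends only on the other times. Taking expectations therefore gives
$$\int_0^1\mathbb E\sum_C I_{A'}(C\mid X_{S_u})\,du\le a .$$
Hence the integrand is at most $\sqrt{ka}$ for some $u\le\sqrt{a/k}$. For this $u$ we also have $\mathbb E|S_u|\le|S|+\sqrt{ka}$.

Conditioning on whole atoms cannot increase TC, so $\mathrm{TC}(\pi\mid S_u)\le\mathrm{TC}(\pi\mid S)$. Refining by $A'$ adds exactly $\sum_C I_{A'}(C\mid X_{S_u})$ to $\mathrm{TC}(\pi\mid S_u)$. This proves the claim, and so the final partition has $\Gamma(\pi)\le2m\sqrt{ka}$.

If $A$ is a union of atoms and $S$ attains $\Gamma(\pi)$, then $I_A(B)\le|S|+I_A(B\mid X_S)\le\Gamma(\pi)$. Any $A$ becomes a union of atoms after moving $\sum_C\min(|C\cap A|,|C\setminus A|)\le2\,\mathrm{cut}(\pi,A)$ variables. Each move changes $I_A(B)$ by at most 1. □

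The appropriate atoms may depend on the example. Fix a positive distribution $q$ on $\{0,1\}^B$ and parameters $\alpha,\delta,\rho\in(0,\frac12)$.

**Definition 3** *A set $A$ is* cheap at $x$ *if $q(x_B)\le2^{\delta k}\,q(x_{B\cap A})\,q(x_{B\setminus A})$.*

**Lemma 3** *Let $m=\lceil(\log n)/\alpha\rceil$. With $2^{O(k)}$ operations we can assign to each $x_B$ a sequence $\sigma(x)$ of fewer than $m$ cuts, all cheap at $x$, so that $\sigma$ takes at most $(m/\rho^2)^m$ values and its atoms $\pi(x)$ satisfy, for every $A$,*
$$q\{x: A\text{ is cheap at }x\text{ and }\mathrm{cut}(\pi(x),A)>\alpha k\}\le\rho^2 .$$

*Proof.* Start with one class containing all points, with the empty sequence. Process a class of initial mass $w$, sequence $\sigma$ and atoms $\pi$ as follows. Look for a cut $A$ with $\mathrm{cut}(\pi,A)>\alpha k$ that is cheap on remaining points of total mass more than $\rho^2w/m$. If there is one, move those points to a new class with sequence $(\sigma,A)$, and repeat. The points left over keep $\sigma$. Process the new classes in the same way.

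The quantity $\sum_{C\in\pi}|C|\log|C|$ lies in $[0,k\log n]$. Each appended cut lowers it by more than $\alpha k$, because the binary entropy of $p$ is at least $p(1-p)$. So sequences have length less than $m$. A class has at most $m/\rho^2$ children, which bounds the number of values.

For a fixed $A$, the exceptional points left in a class have mass at most $\rho^2w/m$. Classes at the same depth are disjoint, and summing over the depths gives $\rho^2$. □

## 5 LEARNING THE NETWORK

We may assume $\varepsilon\ge1/n$, since otherwise there is time to tabulate $P$. Define, in order,
$$L=\lceil4\log n\rceil,\quad \eta=\frac{\varepsilon}{52L},\quad \beta=\frac{\eta}{12\log n},\quad \alpha=\frac\beta8,\quad m=\Big\lceil\frac{\log n}{\alpha}\Big\rceil,\quad \delta=\frac{\eta^2}{m^2},$$
$$F=(2s)^{L+1},\quad \rho=F^{-6},\quad D=\Big\lceil\frac{64}{\beta^2}\log\frac s\rho\Big\rceil,\quad N=4n^8\Big(\frac{2n^5}{\rho}\Big(\frac m{\rho^2}\Big)^m\Big)^D,$$
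$$h=\log s+L\log(2N/\rho),\qquad k=\lceil6h/\delta\rceil .$$
Then $k=O(\varepsilon^{-7}\log^{20}s)$. All probabilities and expectations below are estimated from fresh examples. We carry out the analysis assuming that every estimate has its stated accuracy, and count the cost at the end.

For a distribution $\nu$, let $\mathrm{Smooth}(\nu)$ be the equal mixture of the uniform distribution and the empirical distribution of a sample from $\nu$. This is a mixture of products of univariate distributions, and hence an SPN. We take enough examples to estimate every probability on every block to within $2^{-k}$. Then $q=\mathrm{Smooth}(\nu)$ satisfies
$$\nu_B\le2q_B\quad\text{for every block }B. \tag{3}$$

---
**Algorithm 1** Build$(U,\nu)$

**Input:** A set $U$ of variables and examples from $\nu$.
**Output:** A complete and decomposable SPN with scope $U$.

1. $q\leftarrow\mathrm{Smooth}(\nu)$. If $|U|\le k$, **return** $q_U$.
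2. $J\leftarrow\mathrm{Split}(U,\nu)$.
3. **For each** outcome $j\ne\bot$ of $J$, with cut $A_j$, let $\nu_j$ be the law of $X$ given $J=j$, and set $Q_j\leftarrow\mathrm{Build}(A_j,\nu_j)\times\mathrm{Build}(U\setminus A_j,\nu_j)$.
4. **Return** $\frac12q_U+\frac12(\text{average of the }Q_j)$.

---

Split returns a randomized classifier $J$ with at most $N$ outcomes. One outcome, $\bot$, denotes failure. Each of the others has probability at least $\rho/(2N)$ and carries a $\frac15$-balanced cut. Thus the recursion has depth at most $L$, and we can sample from $\nu_j$ by rejection.

Split is only called when $k<n$. In that case $1/\eta$, $1/\beta$ and $D$ are all less than $n$, while $\sqrt\rho\le n^{-15}$. We use these bounds to absorb small terms.

**Metrics and cuts.** Let $\mathcal K$ be the polytope of pseudometrics $d:U\times U\to[0,1]$ with $\sum_jd(i,j)\ge|U|/3$ for all $i$. It contains the 0/1 metric $d_A$ of every $\frac13$-balanced cut $A$. Define
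$$\mathrm{len}(\pi,d)=\sum_{C\in\pi}\frac1{|C|}\sum_{\{i,j\}\subseteq C}d(i,j).$$
For a partition of a block this is linear in $d$ and lies in $[0,k/2]$. Also $\mathrm{len}(\pi,d_A)=\mathrm{cut}(\pi,A)$.

To round $d\in\mathcal K$, choose a uniform radius in $[0,\frac16]$ and a random order of $U$. Assign each variable to the first center within that radius [4]. Rank the centers by their distance to a pair $\{i,j\}$. The center of rank $l$ can be responsible for separating the pair only if it precedes the $l-1$ closer ones and the radius falls in an interval of length at most $d(i,j)$. So the pair is separated with probability at most $6(1+\ln n)\,d(i,j)$.

By the constraint defining $\mathcal K$, a ball of radius $\frac16$ has at most $4|U|/5$ elements. Hence either the largest cluster or a greedy union of clusters is $\frac15$-balanced. By sampling, we obtain a list $\mathcal A(d)$ of $n^3$ such cuts in which each pair is separated with frequency at most
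$$12\,d(i,j)\log n+1/n. \tag{4}$$

**The classifier.** Split builds a tree of *cells*. A cell $c$ is an event determined by $X\sim\nu$ and the classifier's coins, and $\nu_c$ is the law of $X$ given $c$. The root is the sure event. A cell is processed in three steps.

1. Let $q_c=\mathrm{Smooth}(\nu_c)$. For each block $B\subseteq U$, apply Lemma 3 to $(q_c)_B$, obtaining $\sigma_{c,B}$ and $\pi_{c,B}$.

2. Run rounds $r=1,\dots,n^5$, each with a metric $d_r\in\mathcal K$. Say that $B$ is *stretched* at $x$ if $\mathrm{len}(\pi_{c,B}(x),d_r)>\beta k$. In each round, build a list of blocks greedily. Append $B$ if the event that $B$ is stretched and no listed block is stretched has $\nu_c$-probability at least $\rho$, as estimated to within $\rho/2$. The final list has at most $2/\rho$ blocks, and for every $B$,
$$\nu_c\{B\text{ is stretched and no listed block is}\}\le2\rho. \tag{5}$$
Let $\ell_r(x,d)=\mathrm{len}(\pi_{c,B}(x),d)$, where $B$ is the first listed block stretched at $x$, and let $\ell_r(x,d)=0$ if there is none. Choose the metrics by online gradient descent on the linear losses $\mathbb E_{\nu_c}\ell_r(X,\cdot)$.

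3. An example in $c$ draws $r$ uniformly. If a block on the $r$th list is stretched, the example moves to the child cell labeled $(r,B,\sigma_{c,B}(x))$, for the first such $B$. Otherwise it *stops* and draws a uniform entry $A$ of $\mathcal A(d_r)$. Its outcome is $J=(c,r,A)$.

Online gradient descent for $T$ rounds has regret at most $2G\Delta\sqrt T$ on a set of diameter $\Delta$ with gradients of norm at most $G$ [25]. Here $G,\Delta\le n$. Estimating the gradient coordinates to within $1/(4n^2)$, we get
$$\mathbb E_r\mathbb E_{\nu_c}\ell_r(X,d_r)\le\mathbb E_r\mathbb E_{\nu_c}\ell_r(X,d)+1\quad\text{for all }d\in\mathcal K. \tag{6}$$

We abandon the cells at depth $D$. The total number of cells and outcomes is then less than $N$. We also abandon each cell or outcome whose probability, estimated to within $\rho/(2N)$, is below $\rho/N$. Abandoned examples get $J=\bot$ and $A=\emptyset$.

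Each level of Build conditions on an event of probability at least $\rho/(2N)$. Starting from $\nu=P$, it follows that every input distribution and every processed cell satisfies
$$\nu\le2^hP^*,\qquad \nu_c\le2^hP^*. \tag{7}$$

We first show that almost every example receives a cut.

**Lemma 4** $\Pr[J=\bot]\le3\rho$.

*Proof.* Cells and outcomes abandoned for low probability account for at most $3\rho/2$. It remains to bound the probability of reaching depth $D$.

Write $P^*_U=\sum_tw_tf_t$, with cuts $A_t$, as in Definition 2. For the analysis, draw $T$ with $\Pr[T=t\mid X]=w_tf_t(X_U)/P^*_U(X_U)$, independently of the classifier's coins. Fix a processed cell $c$, a block $B$ and an index $t$. By (7), $\Pr[X_B=x_B,\,T=t\mid c]\le2^hf_t(x_B)$.

Since $f_t$ is a product across $A_t$, the ratio that determines whether $A_t$ is cheap equals
$$\frac{q_c(x_B)}{f_t(x_B)}\cdot\frac{f_t(x_{B\cap A_t})}{q_c(x_{B\cap A_t})}\cdot\frac{f_t(x_{B\setminus A_t})}{q_c(x_{B\setminus A_t})}.$$
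If $A_t$ is not cheap, some factor exceeds $2^{\delta k/3}\ge2^{2h}$. The first does so on a set of $f_t$-measure at most $2^{-2h}$. Each of the others does so on a set of $q_c$-measure at most $2^{-2h}$. Using (3), the probability given $c$ that $T=t$ and $A_t$ is not cheap is at most $(2^h+4)2^{-2h}\le\rho^2$. With Lemma 3 and (3), this yields
$$\Pr[T=t,\ \mathrm{cut}(\pi_{c,B}(X),A_t)>\alpha k\mid c]\le3\rho^2. \tag{8}$$

Let $Z$ be the move made in step 3, either a child's label or "stop". Let $p$ be its law given $c$, and $p_t$ its law given $c$ and $T=t$. Call $t$ *heavy* if $\Pr[T=t\mid c]\ge\sqrt\rho$. We claim that every heavy $t$ satisfies
$$\sum_{z\ne\text{stop}}\sqrt{p(z)p_t(z)}\le1-\beta^2/32. \tag{9}$$

If $p(\text{stop})\ge\frac12$, this follows from Cauchy–Schwarz. Otherwise consider $\ell_r(X,d_{A_t})/k$, a function of $Z$ with values in $[0,1]$. By (6), its mean under $p$ is at least $\beta/2-1/k$. By (8) and a union bound over the list, its mean under $p_t$ is at most $\alpha+6\sqrt\rho$. Hence $p$ and $p_t$ have total variation distance at least $\beta/4$. The inequality $\sum_z\sqrt{p(z)p_t(z)}\le\sqrt{1-\mathrm{TV}(p,p_t)^2}$ gives (9).

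Now define the potential
$$\Phi(c)=\Pr[c]\sum_t\sqrt{\Pr[T=t\mid c]}\ \ge\ \Pr[c].$$
Summed over the children of $c$, the $t$th term is the $t$th term of $\Phi(c)$ times the left side of (9), which is always at most 1. The indices that are not heavy contribute at most $s\rho^{1/4}\Pr[c]\le\Phi(c)/2$ to $\Phi(c)$. So the children have total potential at most $(1-\beta^2/64)\Phi(c)$.

The root has potential at most $\sqrt s$. Depth $D$ is therefore reached with probability at most $\sqrt s\,(1-\beta^2/64)^D\le\rho$. □

Next we show that the chosen cut $A$ loses little information on any block, even after conditioning on a rare event.

**Lemma 5** *Let $B\subseteq U$ be a block. Let $E$ be an event of probability at least $\sqrt\rho$, determined by $X$ and by coins independent of the classifier's. Then $I_A(B\mid E,J)\le8\eta k$.*

*Proof.* The outcome $\bot$ contributes zero. For $J=(c,r,A)$, let $\sigma=\sigma_{c,B}(X)$, with atoms $\pi$. Given $J$, the variable $\sigma$ has at most $N$ values, so
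$$I_A(B\mid E,J)\le\log N+I_A(B\mid E,J,\sigma).$$

Let $\omega$ be the law of $X_B$ given $E$ and a value $(j,\sigma)$, and let $\kappa=\mathrm{KL}(\omega\|(q_c)_B)$. By (3), $\omega\le2(q_c)_B/\Pr[E,j,\sigma]$. The mean of $\kappa$ given $E$ is thus at most $1+\log(1/\sqrt\rho)+2\log N\le\delta k$.

Each cut $A'$ in $\sigma$ is cheap throughout the support of $\omega$. Bounding the entropies of its two sides by cross-entropies gives, under $\omega$,
$$I_{A'}(B)\le\mathbb E_\omega\log\frac{q_c(X_B)}{q_c(X_{A'})\,q_c(X_{B\setminus A'})}+\kappa\le\delta k+\kappa .$$
Lemma 2 and Jensen's inequality now give
$$I_A(B\mid E,J,\sigma)\le2\,\mathbb E[\mathrm{cut}(\pi,A)\mid E]+2m\sqrt{2\delta}\,k .$$

Cells at the same depth are disjoint. By (5), the probability of stopping with $B$ stretched is therefore at most $2D\rho$, and at most $2D\sqrt\rho$ given $E$. When $B$ is not stretched, (4) bounds the mean of $\mathrm{cut}(\pi,A)$ over the final choice of $A$ by $12\beta k\log n+\frac12$. Thus $\mathbb E[\mathrm{cut}(\pi,A)\mid E]\le2\eta k$. Finally, $\log N\le\eta k$ and $2m\sqrt{2\delta}\le3\eta$. □

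The algorithm never examines large query sets. Splittability extends the guarantee to them.

**Lemma 6** *For every $R\subseteq U$ with $|R|>k$, we have $I_A(R\mid J)\le25\eta|R|$.*

*Proof.* For the analysis, grow a random binary tree $\Pi$ of subsets from the root $R$. At a set $V$ with $|V|>k$, write $P^*_V=\sum_tw_tf_t$. Using fresh coins, draw $T=t$ with probability $w_tf_t(X_V)/P^*_V(X_V)$, and split $V$ by the cut $A_T$.

Every leaf has more than $k/3$ elements. So $\Pi$ has at most $M=3|R|/k$ leaves and at most $M$ internal nodes, and $H(\Pi)\le M\log s$. A *path* $b$ is a sequence of indices and sides starting at the root. It determines a set $V_b$. There are at most $F$ possible paths. Let $E_b$ be the event that $b$ occurs in $\Pi$, and $p_b=\Pr[E_b]$.

Consider an internal path $b$ with set $V$. Mutual information is at most the divergence from any product distribution, such as $f_T$. By the chain rule, $I_{A_T}(V\mid E_b,T)$ is therefore at most the divergence of the law of $(X_V,T)$ given $E_b$ from the law $w_tf_t(x_V)$. These two laws have the same conditional distribution of $T$ given $X_V$. So (7) gives
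$$I_{A_T}(V\mid E_b,T)\le h+\log(1/p_b).$$
Consequently, replacing $b$ by all of its possible children raises the sum of the terms $p_bH(X_{V_b}\mid E_b)$ by at most $p_b(h+\log(1/p_b))$. Over internal paths, $1\le\sum p_b\le M$, so concavity gives $\sum p_b\log(1/p_b)\le M\log F$. Hence
$$\sum_{\text{leaves }b}p_bH(X_{V_b}\mid E_b)\le H(X_R)+M(h+\log F). \tag{10}$$

By subadditivity,
$$H(X_{R\cap A}\mid J)\le H(\Pi)+\sum_{\text{leaves }b}p_bH(X_{V_b\cap A}\mid E_b,J),$$
and likewise for $R\setminus A$. Add the two bounds, apply (10), and subtract $H(X_R\mid J)\ge H(X_R)-\log N$. We obtain
$$I_A(R\mid J)\le\sum_{\text{leaves }b}p_b\,I_A(V_b\mid E_b,J)+M(2\log s+h+\log F)+\log N .$$

By Lemma 5, the leaves with $p_b\ge\sqrt\rho$ contribute at most $8\eta kM=24\eta|R|$. The other leaves contribute at most $F\sqrt\rho\,k\le1$. This and the remaining terms total at most $5hM\le3\delta|R|\le\eta|R|$. □

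*Proof of Theorem 1.* We show by induction that a call to Build of recursion height $l$ returns a distribution $Q'$ with
$$\mathrm{KL}(\nu_R\|Q'_R)\le2+26\eta l|R|\quad\text{for all }R\subseteq U. \tag{11}$$
If $|R|\le k$, then $Q'_R\ge q_R/2\ge\nu_R/4$ by (3). This includes the base case.

Suppose $|R|>k$. For $j\ne\bot$, the marginal $Q'_R$ is at least $1/(2N)$ times the product of the two recursive marginals on $R\cap A_j$ and $R\setminus A_j$. For $\bot$ we use $Q'_R\ge2^{-|R|-2}$. Average over $J$, and use the induction hypothesis and $H(X_R\mid J)\le H(X_R)$. This gives
$$\mathrm{KL}(\nu_R\|Q'_R)\le\log(2N)+I_A(R\mid J)+4+26\eta(l-1)|R|+\Pr[J=\bot](|R|+2).$$
Lemmas 4 and 6 and the inequality $6+\log N\le\eta k$ prove (11).

Let $Q'=\mathrm{Build}(\{1,\dots,n\},P)$, so that its error on $R$ is at most $2+\varepsilon|R|/2$. Let $\hat P$ be an empirical distribution that estimates all block probabilities to within $\varepsilon2^{-k}/8$. Output
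$$Q=(1-\tfrac\varepsilon4)\hat P+\tfrac\varepsilon8\,\mathrm{Uniform}+\tfrac\varepsilon8\,Q' .$$
For $1\le|R|\le k$ we have $Q_R\ge(1-\varepsilon/4)P_R$, so the error is at most $\varepsilon$. For $|R|>k$ it is at most $\log(8/\varepsilon)+2+\varepsilon|R|/2\le\varepsilon|R|$. Every sum in $Q$ is complete and every product is decomposable.

There are at most $(2N)^{L+1}=2^{O(k)}$ calls. Each processes at most $N$ cells and $n^{O(k)}$ blocks. All required accuracies are at least $n^{-O(k)}$, and rejection sampling succeeds with probability at least $2^{-h}$. By Hoeffding's inequality and a union bound, $n^{O(k)}$ examples and time make all estimates correct with probability $0.99$. We halt with an arbitrary SPN if this budget is exceeded. □

## 6 LIMITS OF SUM-PRODUCT NETWORK LEARNING

Theorem 1 adapts the architecture to the data, takes quasi-polynomial time, and makes an assumption about $P$. We examine these three features in turn. Parameters in this section are unrelated to those of Section 5.

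**Lemma 7** *Let $X$ be uniform on a subspace of $\mathbb F_2^n$, and let $Q$, $s\ge2$ and $K$ be as in Lemma 1(b). Then*
$$\mathbb E[-\log Q(X)]\ge\min_\Pi\sum_{S\in\Pi}H(X_S)-O(K^2\log s),$$
*where $\Pi$ ranges over the partitions listed there.*

*Proof.* Each $X_S$ is uniform on its support, so every factor $g$ of the mixture satisfies $\mathbb E[g(X_S)2^{H(X_S)}]\le1$. Let $Y$ be 1 plus the sum of $g(X_S)2^{H(X_S)}$ over all factors. Then $\mathbb E\log Y\le\log(1+3Ks^{3K})$, and $Q(X)\le Y^{3K}\max_\Pi2^{-\sum_{S\in\Pi}H(X_S)}$. □

The dense architectures of [18, 17] are chosen without looking at the examples. No such choice of subexponential size works for all small SPNs. For a perfect matching $M$ of the variables, let $P^M$ be uniform on the states in which matched variables agree. It has an SPN of size $O(n)$.

**Theorem 2** *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds for large even $n$. Fix a complete and decomposable architecture with at most $2^{cn}$ edges. For all but a $2^{-cn}$ fraction of the matchings $M$, every setting of its weights has $\mathrm{KL}(P^M\|Q)\ge(\frac12-\varepsilon)n$.*

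*Proof.* Take $K=\lceil4/\varepsilon\rceil$. A part $S$ contains at most $|S|/(2K)$ matched pairs in expectation. By the bounded differences inequality for random permutations, it exceeds this by $\varepsilon n/(12K)$ with probability $2^{-\Omega_\varepsilon(n)}$. For small $c$, a union bound shows that every listed partition keeps at most $3\varepsilon n/8$ pairs together. Then $\sum_SH(X_S)\ge(1-3\varepsilon/8)n$, while $H(X)=n/2$. Apply Lemma 7, decreasing $c$ if necessary. □

A *statistical query* algorithm accesses the data only through expectations of functions with values in $[-1,1]$, each answered to within a tolerance $\tau$.

**Theorem 3** *Fix $0<\varepsilon\le1/20$. Suppose a statistical query algorithm achieves (1) with probability $2/3$ on all complete and decomposable SPNs of size $O(n^2)$, using $u$ queries of tolerance $\tau$. Then $u/\tau^2\ge n^{\Omega((\log n)/\varepsilon)}$, whatever the form of its output.*

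*Proof.* Let $r=\lfloor\log n\rfloor$ and $k=\lfloor r/(3\varepsilon)\rfloor$. By the Gilbert–Varshamov bound, there is an $r\times k$ binary matrix $G$ whose nontrivial row combinations all have weight more than $k/4$. Greedily choose $n^{\Omega(k)}$ sets $S$ of size $k$ with pairwise intersections at most $k/4$. Let $P^{S,b}$ be uniform on $\{x:Gx_S=b\}$. Tracking the partial sums gives an SPN of size $O(n+k2^r)$.

Its density relative to the uniform distribution is 1 plus a signed sum of $2^r-1$ characters, and different sets $S$ use different characters. By Cauchy–Schwarz and Parseval, answering a query with its uniform expectation is legal for all $b$ and all but $2^r/\tau^2$ sets $S$.

Unless $un/\tau^2$ is at least a tenth of the number of sets, the algorithm can thus be made to output the same $Q$ for 90% of the sets and all $b$. Its error on $R=S$ is at least $-\log Q(GX_S=b)$. This exceeds $r/3\ge\varepsilon k$ for all but $2^{r/3}$ of the $2^r$ values of $b$. So it succeeds on a random $(S,b)$ with probability at most $0.1+o(1)$. □

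Finally, the assumption on $P$ cannot simply be replaced by comparison with the best SPN, even on the joint distribution.

**Theorem 4** *There are constants $\varepsilon,C>0$ with the following property. Suppose a quasi-polynomial-time algorithm, given examples from an arbitrary $P$, outputs with probability $2/3$ a complete and decomposable SPN whose KL error is within $\varepsilon n$ of that of the best such SPN with $Cn$ edges. Then every problem in NP has a randomized quasi-polynomial-time algorithm.*

*Proof.* For some constant $\Delta$, it is NP-hard to approximate within a factor of 5 the independence number $a$ of a graph $(V,E)$ of maximum degree $\Delta$ [2]. We may assume there are no isolated vertices. Note that $a\ge|V|/(\Delta+1)$. Choose an integer $j_0$ with $\theta=2^{-j_0}\le1/(15\Delta(\Delta+1))$, and set $r=6j_0(\Delta+1)$, $\lambda=\theta/\Delta$ and $M=|V|^6$.

Take an explicit $t$-regular multigraph on $M$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda t$, with $t$ a constant multiple of $2^r$ [9]. Form its tensor product with $(V,E)$. For a vertex set $Y$ of the product, let $Y_u$ be its part over $u\in V$. By the expander mixing lemma [9], the number of edges inside $Y$ over an edge $uv$ is
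$$t|Y_u||Y_v|/M\ \pm\ \lambda t\sqrt{|Y_u||Y_v|}. \tag{12}$$
In particular, a set $Y$ of size at most $\lambda M$ spans at most $\theta t|Y|$ edges.

Give each edge $e$ an independent uniform bit $X_e$. Give each vertex $y$ the $r$ bits $\sum_{e\ni y}X_ec_{y,e}$, where the vectors $c_{y,e}$ at $y$ take each value in $\mathbb F_2^r$ equally often. This defines $P$ on $n=\Theta(M|V|)$ bits. Call $n-\mathbb E[-\log Q(X)]$ the *saving* of $Q$.

The vertices over a maximum independent set share no edges. Use a constant-size table for the bits and edges of each of them, and make all other bits uniform. This gives a linear-size SPN with saving $rMa=\Omega(n)$. We show that no SPN of size $2^{\sqrt n}$ saves more than $2rMa$.

Consider a partition of the bits into parts $S$ of size at most $\lambda M$. The deficiency $|S|-H(X_S)$ is the dimension of the space of linear relations supported in $S$. A relation is determined by its coefficient vectors $z_y\in\mathbb F_2^r$ at the vertices having a bit in $S$. By sparsity, we can order these vertices so that each has at most $2\theta t$ edges to later ones.

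Let $j_y(S)$ be the dimension of the possible $z_y$ among relations that vanish at all earlier vertices. The deficiency is $\sum_yj_y(S)$. Each such $z_y$ is orthogonal to $c_{y,e}$ whenever $e\notin S$ and $e$ does not lead to a later vertex. So the fraction of the edges of $y$ outside $S$ is at most $2^{-j_y(S)}+2\theta$. In particular, $j_y(S)\ge1$ for at most two parts. Also $\sum_Sj_y(S)\le r$.

Let $Y$ be the set of vertices with $j_y(S)>j_0$ for some part $S=S(y)$. The total deficiency is at most $r|Y|+2j_0M|V|$. At most $\theta t|Y|$ edges join vertices of $Y$ with the same part. Every other edge inside $Y$ is missing from the part of one of its endpoints, so there are at most $3\theta\Delta t|Y|$ of those.

With $b_u=|Y_u|/M$, (12) now gives $\sum_{uv\in E}b_ub_v\le5\theta\Delta|V|\le a/3$. Selecting each $u$ with probability $b_u$, and deleting one endpoint of each selected edge, shows that $a\ge\sum_ub_u-\sum_{uv\in E}b_ub_v$. Thus $|Y|\le4Ma/3$, and the total deficiency is at most $5rMa/3$. Lemma 7, with $K=n/(\lambda M)=O(|V|)$, bounds the saving by $2rMa$ for large $|V|$.

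Choose $\varepsilon$ so that $\varepsilon n\le rMa/2$. Mix the learner's output equally with the uniform distribution, which costs at most one bit and bounds the log-loss. Estimating its saving from examples then approximates $a$ within a factor of $4+o(1)$. □

## 7 CONCLUSION

If Boolean data come from a polynomial-size complete and consistent SPN, then quasi-polynomial time suffices to find a quasi-polynomial-size SPN that is accurate to $\varepsilon$ bits per variable on every marginal. Neither the scopes nor the hidden choices need to be known. Fitting the weights of a generic architecture cannot achieve this, but clustering examples by the obstructions to splitting their variables can.

Our exponents are far too large for practical use. The guarantee also does not control a small query conditioned on a large amount of evidence, which is where noisy parities can hide. It remains open whether the output can be made polynomial in size, and how much misspecification a proper learner can tolerate.
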